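\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\bf ON THE POSSIBLE SIGNS OF PRINCIPAL MINORS\\ OF A BEZOUT MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $P$ be a fixed real polynomial, whose roots may be multiple or complex. We find all sequences of signs and zeros that the consecutive principal minors of the Bezout matrix $B(P,Q)$, taken from the lower right corner, can form for real $Q$. For $Q$ coprime to $P$ we solve a finer problem: we determine which degrees and leading signs of the quotients in Sturm's algorithm can occur together with prescribed signs of $Q$ at the real roots of $P$. The criterion consists of the classical signature identity and the existence of a partition of a word of signs into alternating subsequences. It does not depend on the order of the quotients. As an application, a real nonderogatory selfadjoint operator in an indefinite inner product space is tridiagonal in some orthonormal basis whose positive and negative vectors come in any prescribed order.
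\end{abstract}

\section{Introduction.}

Airapetyan \cite{air} proved that, for a monic polynomial $P$ with real roots, the lower right principal minors of the Bezout matrix $B(P,Q)$ equal those of Newton's matrix $\Delta(Q)$ of divided differences at these roots. He deduced that two particular sequences of signs of the minors force the roots of an interpolation polynomial to interlace with the nodes. We ask about all the other sequences. If the nodes are fixed, which sequences of signs and zeros occur, and which signs of the interpolated values go with each of them?

We answer the first question for every real $P$, and the second for every real $P$ and values that do not vanish at its roots. The classical theory (see \cite{kn,ht}) supplies necessary conditions: the signature of $B(P,Q)$ equals the Cauchy index of $Q/P$, and Sturm's theorem bounds the index on each half-line. These conditions are not sufficient when the signs of the values are prescribed and some minors vanish. Theorem \ref{t1} gives the missing condition and shows that there is no other.

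The existence results known to us treat special sequences of signs or do not control their order. Quarez \cite{qu} represents every real polynomial by a symmetric tridiagonal matrix and some diagonal matrix of signs. Likewise, the tridiagonal reduction of an indefinite symmetric pair \cite{ti} is allowed to permute the signs. The theorem of Garnett and Shader \cite{gs} implies that, for every $P$, the minor of order $r$ can be given the sign $(-1)^{r(r-1)/2}$ for all $r$ at once. For $P=x^n$, Rietsch's theorem on totally nonnegative Toeplitz matrices \cite{ri} gives the same sequence with any of its first $n-1$ terms replaced by zeros. For Descartes' rule of signs the analogous converse is false; see \cite{fks}.

The inertia inequalities in our proof are modelled on Djokovi\'c's order on signed Young diagrams \cite{dj}. The passage from a word of signs to such a diagram is familiar in the theory of nilpotent orbits \cite{tr}, and our greedy argument is of the kind used for the Gale--Ryser theorem. None of these results is needed in the proofs.

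\section{Main Results.}

All polynomials below are real. The Bezout matrix $B(P,Q)=\|b_{ij}\|_{i,j=1}^n$ of a polynomial $P$ of degree $n\ge1$ and a polynomial $Q$ of degree at most $n$ is defined by
\[
\sum_{i,j=1}^n b_{ij}x^{i-1}y^{j-1}=\frac{P(x)Q(y)-P(y)Q(x)}{x-y}.
\]
Without loss of generality $P$ is monic and $\deg Q<n$. Denote by $D_r$ the principal minor of order $r$ in the lower right corner, and put $D_0=1$. Let $\rho(P)$ be the number of real roots of $P$ of odd multiplicity.

If $P$ and $Q$ are coprime, Euclid's algorithm gives a unique expansion
\begin{equation}\label{cf}
\frac QP=\cfrac{c_1}{A_1-\cfrac{c_2}{A_2-\cdots-\cfrac{c_s}{A_s}}}
\end{equation}
with nonzero numbers $c_i$ and monic polynomials $A_i$ of degrees $d_i\ge1$. Put $n_0=0$ and $n_i=d_1+\dots+d_i$, so that $n_s=n$. The sign $\eta_i=\sign(c_1\cdots c_i)$ is the sign of the leading coefficient of the $i$th quotient in Sturm's algorithm.

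\begin{definition}
The sequence $\tau=((d_1,\eta_1),\dots,(d_s,\eta_s))$ is the type of $Q/P$. Any such sequence of positive integers with sum $n$ and of signs $\pm1$ is called a type of degree $n$. We put $S(\tau)=\sum_{d_i\ \mathrm{odd}}\eta_i$.
\end{definition}

The following facts are classical (see \cite{kn,ht}). They also follow from Lemmas \ref{l1} and \ref{l2} below.
\begin{itemize}
\item The minor $D_r$ is nonzero exactly for $r=n_0,\dots,n_s$, and
\begin{equation}\label{fr}
\sign(D_{n_{i-1}}D_{n_i})=(-1)^{d_i(d_i-1)/2}\eta_i^{d_i}.
\end{equation}
\item The signature of $B(P,Q)$ and the Cauchy index of $Q/P$ both equal $S(\tau)$.
\end{itemize}

For a real root $\xi$ of $P$, let $\theta(\xi)$ be the sign of $Q/P$ immediately to the right of $\xi$. Prescribing $\theta(\xi)$ is the same as prescribing the sign of $Q(\xi)$. List the real roots of $P$ as
\[
y_1\ge y_2\ge\dots\ge y_N,
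\]
writing a root of odd multiplicity once and a root of even multiplicity twice. Then $N\le n$ and $n-N$ is even. Put $\eps_k=\theta(y_k)$ at the first occurrence of a root and $\eps_k=-\theta(y_k)$ at the second. We call $w=\eps_1\dots\eps_N$ the word of $\theta$.

\begin{definition}\label{d2}
The word $w$ is compatible with the type $\tau$ if

{\rm(i)} $\eps_1+\dots+\eps_N=S(\tau)$;

{\rm(ii)} the set $\{1,\dots,N\}$ has a partition into sets $C_1,\dots,C_s$, possibly empty, such that $|C_i|\le d_i$ and the letters $\eps_k$, $k\in C_i$, read from left to right, are $\eta_i,-\eta_i,\eta_i,\dots$
\end{definition}

\begin{theorem}\label{t1}
Let $P$ be a monic polynomial of degree $n$, let a sign $\theta(\xi)=\pm1$ be given at each of its real roots, and let $\tau$ be a type of degree $n$. There is a polynomial $Q$ coprime to $P$ such that $Q/P$ has the type $\tau$ and the signs $\theta$ if and only if the word of $\theta$ is compatible with $\tau$.
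\end{theorem}

\begin{remark}
Compatibility does not depend on the order of the pairs $(d_i,\eta_i)$. Thus the degrees and signs of the quotients can be permuted at will, without changing $P$ or the signs of $Q$ at its real roots.
\end{remark}

\begin{remark}\label{r2}
Let $o$ be the number of odd $d_i$. If $o\ge N$, then {\rm(ii)} follows from {\rm(i)}. Indeed, $w$ has $(N\pm S(\tau))/2$ letters $\pm1$, while $(o\pm S(\tau))/2$ of the odd $d_i$ have $\eta_i=\pm1$. So each letter can be given a set $C_i$ of its own.
\end{remark}

To state the consequences for minors, take $\delta_1,\dots,\delta_n\in\{0,1,-1\}$ and put $\delta_0=1$. Let $0=n_0<\dots<n_s$ be the indices of the nonzero terms, and put
\begin{equation}\label{ka}
d_i=n_i-n_{i-1},\qquad \kappa_i=(-1)^{d_i(d_i-1)/2}\delta_{n_{i-1}}\delta_{n_i}.
\end{equation}

\begin{theorem}\label{t2}
Let $P$ be a monic polynomial of degree $n$.

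{\rm(a)} A type $\tau$ of degree $n$ is the type of $Q/P$ for some $Q$ coprime to $P$ if and only if $|S(\tau)|\le\rho(P)$.

{\rm(b)} There is a polynomial $Q$ with $\sign D_r=\delta_r$ for $r=1,\dots,n$ if and only if $\kappa_i=1$ whenever $d_i$ is even, and $P$ has a real divisor $P_0$ of degree $n_s$ with
\[
\Big|\sum_{d_i\ \mathrm{odd}}\kappa_i\Big|\le\rho(P_0).
\]
In particular, a sequence without zeros occurs if and only if
\[
|\delta_0\delta_1+\delta_1\delta_2+\dots+\delta_{n-1}\delta_n|\le\rho(P).
\]
\end{theorem}

Newton's matrix $\Delta(g)$ at real nodes $x_1,\dots,x_n$ has the entries $g[x_{n-i+1},\dots,x_j]$ for $i+j>n$, and zeros elsewhere. By \cite[Theorem 2]{air}, its lower right principal minors are the numbers $D_r$ for $P=\prod(x-x_k)$ and the interpolation polynomial $Q$ of $g$.

\begin{theorem}\label{t3}
Let $x_1>\dots>x_n$, let $\gamma_1,\dots,\gamma_n=\pm1$, and let $\delta_n\ne0$. The following are equivalent.

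{\rm(a)} There is a function $g$ with $\sign g(x_k)=\gamma_k$ for all $k$ such that the lower right principal minors of $\Delta(g)$ have the signs $\delta_1,\dots,\delta_n$.

{\rm(b)} One has $\kappa_i=1$ whenever $d_i$ is even, and the word $\gamma_1,-\gamma_2,\gamma_3,-\gamma_4,\dots$ can be partitioned into alternating subsequences of lengths $d_1,\dots,d_s$, the $i$th of which starts with $\kappa_i$ whenever $d_i$ is odd.
\end{theorem}

For $\delta_r=1$ and for $\delta_r=(-1)^r$, condition (b) says that the values $g(x_k)$ alternate in sign. These two cases give the interlacing theorem of \cite{air}.

\begin{example}
Take five distinct nodes and minors with the signs $+,0,0,-,+$. The type is $((1,+),(3,+),(1,-))$. Ten words satisfy {\rm(i)}. Sturm's theorem requires their partial sums to lie between $-1$ and $2$, which excludes ${+}{+}{+}{-}{-}$ and ${-}{-}{+}{+}{+}$. The word ${-}{+}{+}{+}{-}$ passes this test, but it is also impossible, since it has no subsequence ${+}{-}{+}$. The other seven words occur for every choice of the nodes.
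\end{example}

\begin{example}
For $P=x^n$, the matrix $B(P,Q)=\Delta(Q)$ is an arbitrary Hankel matrix with zeros above the antidiagonal. The number of sequences of nonzero signs of its minors is $\binom n{n/2}$ for even $n$ and $2\binom n{(n-1)/2}$ for odd $n$. For instance, $n=6$ and $Q=1+x+x^3+2x^5$ give the minors $2,2,1,-3,6,-1$, so that the signs $\eta_i$ are ${+}{+}{+}{-}{-}{-}$.
\end{example}

A tridiagonal matrix is irreducible if all entries next to the diagonal are nonzero.

\begin{theorem}\label{t4}
Let $J$ be an $n\times n$ diagonal matrix with diagonal entries $\pm1$.

{\rm(a)} A monic polynomial $P$ of degree $n$ is the characteristic polynomial of a real irreducible tridiagonal matrix $Z$ with $JZ$ symmetric if and only if $|\tr J|\le\rho(P)$.

{\rm(b)} Let $X$ be a real matrix with $JX$ symmetric, and let its minimal polynomial have degree $n$. Then there is a real matrix $G$ such that $G^TJG=J$ and $G^{-1}XG$ is irreducible tridiagonal.
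\end{theorem}

\begin{remark}
Without the assumption on the minimal polynomial, even a reducible tridiagonal form may not exist. Take $J=\mathrm{diag}(1,1,-1,-1)$ and $X=\left(\begin{smallmatrix}0&I_2\\-I_2&0\end{smallmatrix}\right)$. Then $X^2=-I_4$, whereas $(Z^2)_{11}=z_{11}^2+z_{12}^2\ge0$ for every tridiagonal $Z$ with $JZ$ symmetric.
\end{remark}

\section{Proofs.}

Write $[d,\eta]$ for the word $\eta,-\eta,\eta,\dots$ of length $d$. For $\sigma=\pm1$, let $\nu_\sigma$ denote the number of letters $\sigma$ in a word, and also the number of squares of sign $\sigma$ of a symmetric form. We say that a form has the inertia of a word if these numbers agree for both signs.

Suppose that a Hankel matrix of order $d$ has zeros on one side of the antidiagonal and a number of sign $\eta$ on it. Then it has the inertia of $[d,\eta]$, because the remaining entries can be shrunk to zero without changing the determinant.

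Let $\res$ denote the coefficient of $x^{-1}$ in the expansion of a rational function at infinity. It is the sum of the finite residues. For $F=Q/P$ and a polynomial $\omega$, consider the form
\[
H_\omega(u,v)=\res(\omega uvF)
\]
on $\mathbb R[x]/(P)$. If $F=\sum_{k\ge0} h_kx^{-k-1}$, then
\[
\frac{P(x)Q(y)-P(y)Q(x)}{x-y}=P(x)P(y)\sum_{a,b\ge0}h_{a+b}x^{-a-1}y^{-b-1}.
\]
Hence $b_{ij}=H_1(u_i,u_j)$, where $u_i$ is the polynomial part of $P/x^i$. Therefore $D_r$ is the Gram determinant for $H_1$ of any monic polynomials of degrees $0,\dots,r-1$. In particular, $D_r$ depends only on $F$, and it vanishes if $r$ exceeds the degree of the reduced denominator of $F$.

\medskip
{\bf Necessity in Theorem \ref{t1}.} Let $P$ and $Q$ be coprime. We estimate the inertia of $H_\omega$ from the expansion (\ref{cf}), and then compute it from the roots.

Let $T_i=c_i/(A_i-T_{i+1})$, with $T_{s+1}=0$, be the tails of (\ref{cf}). Define
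\begin{equation}\label{rec}
L_0=0,\qquad L_1=1,\qquad L_{i+1}=A_iL_i-c_iL_{i-1}.
\end{equation}
For $i\ge1$ the polynomial $L_i$ is monic of degree $n_{i-1}$. The products $T_1\cdots T_i$ satisfy the same recurrence, with the initial values $1$ and $F$. Hence $L_iF-T_1\cdots T_i$ is a polynomial for every $i$. For $i=s+1$ this gives $L_{s+1}=P$.

\begin{lemma}\label{l1}
Let $\omega$ have the leading term $(-x)^m$. For $d_i>m$, let $V_i$ be the span of $x^aL_i$, $0\le a<d_i-m$. The spaces $V_i$ are mutually orthogonal for $H_\omega$, and on $V_i$ this form has the inertia of $[d_i-m,(-1)^m\eta_i]$.
\end{lemma}

{\it Proof.} For $i\le j$ one has
\[
H_\omega(x^aL_i,x^bL_j)=\res(\omega x^{a+b}L_iT_1\cdots T_j).
\]
The function on the right has the leading term
\[
(-1)^mc_1\cdots c_j\,x^{m+a+b-(d_i+\dots+d_j)}.
\]
If $i<j$, the exponent is at most $-m-2$, and the residue is zero. If $i=j$, the residue is zero for $a+b<d_i-m-1$, and it equals $(-1)^mc_1\cdots c_i$ for $a+b=d_i-m-1$. \done

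For $m=0$ the polynomials $x^aL_i$ are monic of degrees $0,\dots,n-1$. Their Gram matrix is block diagonal, with the antitriangular blocks just found. This proves (\ref{fr}) and the vanishing of the other minors.

For $K\subset\{1,\dots,N\}$ put $\omega_K=\prod_{k\in K}(y_k-x)$. Form a word $w_K$ from $w$ as follows: multiply each $\eps_j$ by $(-1)^{|\{k\in K:\,k>j\}|}$, and then delete the letters with indices in $K$.

\begin{lemma}\label{l2}
For $\sigma=\pm1$ one has $\nu_\sigma(H_{\omega_K})=\nu_\sigma(w_K)+(n-N)/2$.
\end{lemma}

{\it Proof.} By the Chinese remainder theorem, the form is the orthogonal sum of the residue forms at the real roots and at the pairs of conjugate roots. For a pair $\xi,\bar\xi$ of multiplicity $\mu$, the summand is the real space $\mathbb C[x]/((x-\xi)^\mu)$. The form on it is nondegenerate and changes sign when both arguments are multiplied by $\sqrt{-1}$. So it has $\mu$ squares of each sign.

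Let a real root $\xi$ of multiplicity $\mu$ occur $e$ times among the $y_k$. Suppose that $f$ of these indices lie in $K$, and that $b$ indices $k\in K$ have $y_k<\xi$. The Laurent series of $\omega_KF$ at $\xi$ starts with $(x-\xi)^{f-\mu}$, with a coefficient of sign $\theta'=(-1)^{b+f}\theta(\xi)$. The basis of powers of $x-\xi$ shows that the summand has the inertia of $[\mu-f,\theta']$.

The letters of $w_K$ that come from $\xi$ form the word $[e-f,\theta']$. This is clear if $f=0$ or $f=e$. If $e=2$ and $f=1$, the surviving letter is $(-1)^{b+1}\theta(\xi)$, whichever of the two letters is deleted. Thus $\xi$ contributes $(\mu-e)/2$ additional squares of each sign. Summation over the roots proves the lemma. \done

Taking $K=\emptyset$ and $m=0$ in the two lemmas gives condition (i). Let $z_m^\sigma$ be the total number of letters $\sigma$ in the first $m$ places of the words $[d_1,\eta_1],\dots,[d_s,\eta_s]$. Lemma \ref{l1} gives $\nu_\sigma(H_{\omega_K})\ge\nu_\sigma(H_1)-z_{|K|}^\sigma$. By Lemma \ref{l2},
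\begin{equation}\label{ineq}
z_{|K|}^\sigma\ge\nu_\sigma(w)-\nu_\sigma(w_K)\qquad\mbox{for all $K$ and $\sigma$}.
\end{equation}
Condition (ii) now follows from the next lemma.

\begin{lemma}\label{l3}
Let a word $w$ and a finite family of alternating words satisfy {\rm(\ref{ineq})}. Then $w$ can be partitioned into subsequences which are initial segments of these words, one for each word.
\end{lemma}

{\it Proof.} We use induction on the length of $w$, the empty word being trivial. Write $w=\alpha w'$, where $\alpha$ is the first letter. Inequality (\ref{ineq}) with $K=\{1\}$ shows that some word of the family starts with $\alpha$. Take a longest such word, of length $d$, and delete its first letter. It suffices to prove (\ref{ineq}) for $w'$ and the new family.

Fix $\sigma$ and omit it from the notation. Primes refer to the new data. Put $\lambda(K)=\nu(w)-\nu(w_K)$, and let $\chi(\beta)$ be $1$ if $\beta=\sigma$ and $0$ otherwise. Let $K\subset\{2,\dots,N\}$ and $|K|=m$. The word $w_K$ consists of the letter $(-1)^m\alpha$ followed by $w'_K$, and $w_{K\cup\{1\}}=w'_K$. Hence
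\begin{equation}\label{two}
\lambda'(K)=\lambda(K)-\chi(\alpha)+\chi((-1)^m\alpha)=\lambda(K\cup\{1\})-\chi(\alpha).
\end{equation}
If $m<d$, then $z'_m=z_m-\chi(\alpha)+\chi((-1)^m\alpha)\ge\lambda'(K)$.

If $m\ge d$, then $z'_m=z_m-\chi(\alpha)$. For $\sigma\ne(-1)^m\alpha$, the first expression in (\ref{two}) gives $z'_m\ge\lambda'(K)$. Let $\sigma=(-1)^m\alpha$. Every word of the family longer than $m$ starts with $-\alpha$, so its letter in place $m+1$ is $-\sigma$. Therefore $z_m=z_{m+1}\ge\lambda(K\cup\{1\})$, and the second expression in (\ref{two}) gives $z'_m\ge\lambda'(K)$. \done

{\bf Sufficiency in Theorem \ref{t1}.} The fractions of type $\tau$ are parametrized by an open subset of $\mathbb R^{n+s}$, with the $c_i$ and the lower coefficients of the $A_i$ as coordinates. The numerator and the monic denominator are given by
\begin{equation}\label{prod}
\begin{pmatrix}Q\\P\end{pmatrix}=M_1\cdots M_s\begin{pmatrix}0\\1\end{pmatrix},\qquad
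M_i=\begin{pmatrix}0&c_i\\-1&A_i\end{pmatrix}.
\end{equation}
They are coprime, since $\det M_i=c_i\ne0$. Call a fraction {\it regular} if the map from these parameters to the $n$ lower coefficients of $P$ has rank $n$ at it. Every fraction with $s=1$ is regular. We give two operations that preserve regularity. The first adds a quotient, and the second splits one.

\begin{lemma}\label{l4}
Let $F_1=\eta/P_1$, where $\eta=\pm1$ and $P_1$ is monic of degree $d\ge1$. Let $F_2=Q_2/P_2$ be a regular fraction of type $\tau_2$, and put $P=P_1P_2$. For a root $\xi$ of $P$, let $m_1,m_2\ge0$ be its multiplicities in $P_1,P_2$. For real $\xi$, let $\theta_1,\theta_2$ be the signs of $F_1,F_2$ immediately to the right of $\xi$.

Suppose that at each real root $\xi$ an index $j\in\{1,2\}$ with $m_j>0$ is chosen, and that either

{\rm(a)} $m_{3-j}$ is even, or

{\rm(b)} $m_1$ and $m_2$ are odd and $\theta_1=-\theta_2$.

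\noindent Then there is a regular fraction of type $((d,\eta),\tau_2)$ with denominator $P$ and with $\theta(\xi)=\theta_j$ at each real root.
\end{lemma}

{\it Proof.} Put $n=\deg P$ and $\ell=n!$. We first factor $P+t^\ell W$ for small real $t$ and for polynomials $W$ of degree less than $n$ close to $\eta Q_2$.

Let $\xi$ be a real or complex root of $P_2$, and put $m=m_1+m_2$. Substitute $x=\xi+t^{\ell/m}z$ in $P+t^\ell W$ and divide by $t^\ell$. The result is a polynomial in $z$, $t$ and the coefficients of $W$. At $t=0$, $W=\eta Q_2$ it equals
\begin{equation}\label{bin}
\frac{P^{(m)}(\xi)}{m!}\,z^m+\eta Q_2(\xi).
\end{equation}
Since $Q_2(\xi)\ne0$, this binomial has $m$ simple nonzero roots. They extend to smooth functions $z(t,W)$. We divide them into a first group of $m_1$ roots and a second group of $m_2$ roots.

At nonreal $\xi$ the division is arbitrary, except that conjugate choices are made at conjugate points. At real $\xi$ both groups are taken closed under conjugation, in the following way. The binomial has at most two real roots, and their number has the parity of $m$. It has a positive root exactly when $\theta_1=-\theta_2$. In case (a), put all its real roots in group $j$. This is possible because $m_j>0$ and $m_j\equiv m\pmod2$. In case (b) there are two real roots; put the positive one in group $j$ and the negative one in the other group. In both cases complete the groups with conjugate pairs.

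Let $U_2(t,W)$ be the monic polynomial whose roots are the points $\xi+t^{\ell/m}z(t,W)$ from all the second groups. It is real, depends smoothly on $(t,W)$, and equals $P_2$ at $t=0$. For small $t\ne0$ its roots are distinct roots of $P+t^\ell W$. Thus
\[
P+t^\ell W=U_1U_2,
\]
where $U_1$ is monic of degree $d$ and also depends smoothly on $(t,W)$.

Since $F_2$ is regular, every monic $U$ near $P_2$ is the denominator of a fraction $V(U)/U$ of type $\tau_2$ whose parameters depend smoothly on $U$, with $V(P_2)=Q_2$. For $t>0$ the fraction
\[
F=\frac{\eta}{U_1-\eta t^\ell V(U_2)/U_2}=\frac{\eta U_2}{P+t^\ell\Phi(t,W)},\qquad \Phi=W-\eta V(U_2),
\]
has the type $((d,\eta),\tau_2)$. Now $\Phi(0,W)=W-\eta Q_2$. By the implicit function theorem, for small $t>0$ there is a $W$ near $\eta Q_2$ at which $\Phi=0$ and $\partial\Phi/\partial W$ is invertible. At this point $F$ has the denominator $P$. It is regular, because varying $W$ moves the denominator in all $n$ directions.

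It remains to find the signs of $F=F_1U_2/P_2$. At a real root $\xi$ of $P$, the number $U_2(\xi)$ has the sign of $P_2$ immediately to the right of $\xi$, unless the second group at $\xi$ contains a positive root of (\ref{bin}). In that case it has the opposite sign. By construction, this exception occurs exactly when $j=2$ and $\theta_1=-\theta_2$. Hence $\theta(\xi)=\theta_j$. \done

\begin{lemma}\label{l5}
Let $Q/P$ be a regular fraction whose type contains the pair $(d,\eta)$. Let $d=d'+d''$ with $d',d''\ge1$ and $d'$ odd, and let $\eta',\eta''=\pm1$. Suppose that either

{\rm(a)} $d''$ is even and $\eta'=\eta$, or

{\rm(b)} $d''$ is odd and $\eta''=-\eta'$.

\noindent Then there is a regular fraction with the same denominator and the same signs $\theta$ whose type is obtained by replacing $(d,\eta)$ with $(d',\eta'),(d'',\eta'')$.
\end{lemma}

{\it Proof.} Let $(d,\eta)$ be the $i$th pair. Let the parameters of the fraction vary near their given values, and write $A=A_i$. For small $t>0$ put $c=\eta'\eta''t^{-d}$. Then
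\[
t^d\big(A(z/t)+c\big)=z^d+\eta'\eta''+O(t).
\]
So the roots of $A+c$ are $z_k/t$, where the $z_k$ are smooth in $(t,A)$ up to and including $t=0$, and are the roots of $z^d+\eta'\eta''$ at $t=0$.

Distribute these roots so that $A+c=A'A''$, with real monic factors of degrees $d',d''$ and with $\sign A''(0)=\eta\eta'$. In case (a) the only real root goes to $A'$, and then $A''(0)>0$. In case (b) there is one positive and one negative root. Each factor receives one of them, and the two choices give both signs of $A''(0)$.

In (\ref{cf}) replace the step $(c_i,A)$ by the two steps $(c_i/A''(0),A')$ and $(c,A'')$. If $i<s$, also divide $c_{i+1}$ by $A'(0)$. The two new signs are $\eta'$ and $\eta''$. The later signs do not change, since the corresponding products of the $c_k$ are multiplied by $c/(A(0)+c)>0$. So the new fraction has the required type.

The effect on (\ref{prod}) is to replace $M_i$ by
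\[
\begin{pmatrix}0&\frac{c_i}{A''(0)}\\-1&A'\end{pmatrix}
\begin{pmatrix}0&c\\-1&A''\end{pmatrix}
\begin{pmatrix}\frac1{A'(0)}&0\\0&1\end{pmatrix}
=\begin{pmatrix}-\frac{c_i}{A(0)+c}&c_i\frac{A''}{A''(0)}\\[4pt]-\frac{A'}{A'(0)}&A\end{pmatrix}.
\]
The polynomials $A'/A'(0)$ and $A''/A''(0)$ are products of factors $1-tx/z_k$. Hence this matrix extends smoothly to $t=0$, where it equals $M_i$.

The original fraction is regular. By the implicit function theorem, for small $t>0$ a small change of its parameters makes the new denominator equal to $P$, and the rank remains $n$. The new numerator tends to $Q$ as $t\to0$, so it has the same signs at the real roots of $P$. \done

Recall that $o$ denotes the number of odd $d_i$.

\begin{lemma}\label{l6}
If $w$ is compatible with $\tau$ and $o\le N$, then the partition in Definition \ref{d2} can be chosen so that all the numbers $d_i-|C_i|$ are even.
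\end{lemma}

{\it Proof.} Call $i$ bad if $d_i-|C_i|$ is odd. Choose a partition with the fewest bad indices, and suppose that there are some. Let $\alpha_i=(-1)^{|C_i|}\eta_i$. The unused letters of $[d_i,\eta_i]$ have the sum $\alpha_i$ if $i$ is bad, and $0$ otherwise. By (i), all the unused letters together have the sum $0$. Hence for each bad $i$ there is a bad $j$ with $\alpha_j=-\alpha_i$.

Suppose that $C_i\cup C_j$ is not empty, and that its largest element lies, say, in $C_i$. The corresponding letter is $-\alpha_i=\alpha_j$, and $|C_j|<d_j$. So this element can be moved to $C_j$, after which neither $i$ nor $j$ is bad. By minimality, $C_i$ is therefore empty for every bad $i$.

If some $C_k$ had two or more elements, its last two letters would be opposite. They could be moved to $C_i$ and $C_j$, one to each, again contradicting minimality. Hence all the sets have at most one element. There are then $N$ one-element sets, and their $d_k$ are odd because their indices are not bad. The numbers $d_i$ and $d_j$ are odd as well. Thus $o\ge N+2$, a contradiction. \done

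Let $w$ be compatible with $\tau$. We prove by induction on $o$ that there is a {\it regular} fraction of type $\tau$ with denominator $P$ and signs $\theta$.

\medskip
{\bf The first case.} Let $o\le N$, and take the partition from Lemma \ref{l6}. The polynomial $P/\prod_k(x-y_k)$ is a product of $(n-N)/2$ monic quadratics that are nonnegative on $\mathbb R$. Distributing them, we obtain
\[
P=P_1\cdots P_s,\qquad P_i=E_i\prod_{k\in C_i}(x-y_k),\qquad \deg P_i=d_i,\qquad E_i\ge0.
\]
If $k$ is the least index in $C_i$ with $y_k=\xi$, then (ii) shows that $\eta_i/P_i$ has the sign $\eps_k$ immediately to the right of $\xi$.

For $i=s,s-1,\dots,1$ we construct a regular fraction $F^{(i)}$ of type $((d_i,\eta_i),\dots,(d_s,\eta_s))$ with denominator $P_i\cdots P_s$ and the following property. If $k$ is the least index in $C_i\cup\dots\cup C_s$ with $y_k=\xi$, then $F^{(i)}$ has the sign $\eps_k$ immediately to the right of $\xi$.

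Put $F^{(s)}=\eta_s/P_s$. To obtain $F^{(i)}$, apply Lemma \ref{l4} to $\eta_i/P_i$ and $F^{(i+1)}$. Let $\xi$ be a real root of $P_i\cdots P_s$. If there is no index $k$ as above, both multiplicities are even, and we choose any $j$ with $m_j>0$. Otherwise choose $j=1$ if $k\in C_i$, and $j=2$ if not. The other multiplicity $m_{3-j}$ is even, unless $y_{k+1}=\xi$ and the indices $k,k+1$ belong to different factors of the product $P_i\cdot(P_{i+1}\cdots P_s)$. In that event both multiplicities are odd, and $\theta_1,\theta_2$ are the opposite signs $\eps_k,\eps_{k+1}$ in some order. So the lemma applies and gives the sign $\eps_k$.

The fraction $F^{(1)}$ is the one required.

\medskip
{\bf The second case.} Let $o>N$. Both numbers have the parity of $n$, so $o\ge N+2$. Since $o>|S(\tau)|$, both signs occur among the $\eta_i$ with $d_i$ odd. Hence there are $i<j$ such that $d_i,d_j$ are odd, $\eta_j=-\eta_i$, and all the $d_k$ between them are even.

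Replace the pairs with indices $i,\dots,j$ by the single pair $(d_i+\dots+d_j,+1)$. The new type has the same value of $S$, and it has $o-2\ge N$ odd degrees. By Remark \ref{r2}, $w$ is compatible with it. By the induction hypothesis it is the type of a regular fraction with denominator $P$ and signs $\theta$.

Lemma \ref{l5}(b) splits the new pair into $(d_i+\dots+d_{j-1},\eta_i)$ and $(d_j,\eta_j)$. Lemma \ref{l5}(a) then splits off $(d_k,\eta_k)$ for $k=j-1,\dots,i+1$ in turn. This restores the type $\tau$ and completes the proof of Theorem \ref{t1}.

\medskip
{\bf Proof of Theorem \ref{t2}.} The two letters of a root of even multiplicity cancel in (i). Hence $|S(\tau)|\le\rho(P)$ is necessary in (a).

Conversely, assume this inequality. We pass through the real roots in decreasing order and build a compatible word by removing initial letters from the words $[d_i,\eta_i]$. Let $n'$ and $S'$ be the number and the sum of the letters not yet removed. Let $\rho'$ be the number of roots of odd multiplicity not yet passed. We keep $|S'|\le\rho'$ and $S'\equiv\rho'\pmod2$. Letters are always available, since $N\le n$.

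At a root of odd multiplicity we remove one initial letter. If $S'\ne0$, we take a letter with the sign of $S'$; some word of odd length starts with it. If $S'=0$, then $\rho'\ge2$, and any initial letter will do.

At a root of even multiplicity we remove two opposite letters. If some word still has at least two letters, we take its first two. Otherwise all remaining letters are initial, and both signs occur among them because $n'\ge\rho'+2>|S'|$.

At the end $S'=0$. So the removed letters form the word of some signs $\theta$, and this word is compatible with $\tau$. Theorem \ref{t1} gives (a).

For (b), write $Q/P=Q_0/P_0$ in lowest terms. As observed at the beginning of this section, the minors of $B(P,Q)$ are those of $B(P_0,Q_0)$ followed by zeros. Necessity follows from (\ref{fr}) and (a). For sufficiency, use (a) to find $Q_0/P_0$ of type $((d_1,\kappa_1),\dots,(d_s,\kappa_s))$, and put $Q=Q_0P/P_0$. If $s=0$, take $Q=0$. \done

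{\bf Proof of Theorem \ref{t3}.} Here $N=n$ and $\eps_k=\sign\big(g(x_k)/P'(x_k)\big)=(-1)^{k-1}\gamma_k$. Therefore (ii) forces $|C_i|=d_i$ and implies (i). By (\ref{fr}) and (\ref{ka}), the minors have the signs $\delta_r$ exactly when the degrees in the type are $d_1,\dots,d_s$ and $\kappa_i=\eta_i^{d_i}$ for all $i$. It remains to apply Theorem \ref{t1}. \done

{\bf Proof of Theorem \ref{t4}.} Let $J=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ and $\tau=((1,\sigma_1),\dots,(1,\sigma_n))$, so that $S(\tau)=\tr J$.

For the matrices $Z$ in (a), the diagonal entries are arbitrary, and the products $c_i=z_{i-1,i}z_{i,i-1}$, $i\ge2$, are arbitrary numbers of the signs $\sigma_{i-1}\sigma_i$. Put $c_1=\sigma_1$ and $A_i=x-z_{ii}$. Then (\ref{rec}) gives $\det(x-Z)=L_{n+1}$. Thus the characteristic polynomials in question are exactly the denominators of the fractions of type $\tau$, and Theorem \ref{t2}(a) applies.

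For (b), let $P$ be the characteristic polynomial of $X$ and $v$ a cyclic vector. Define $Q_0$ by $Q_0/P=v^TJ(x-X)^{-1}v$. For any polynomials $u_1,u_2$,
\[
(u_1(X)v)^TJ\,u_2(X)v=\res(u_1u_2Q_0/P).
\]
This form on $\mathbb R[x]/(P)$ is nondegenerate and has the signature $\tr J$. So $Q_0$ is coprime to $P$, and by Lemma \ref{l2} its word has the sum $\tr J$. By Remark \ref{r2} and Theorem \ref{t1}, there is a fraction $Q/P$ of type $\tau$ with $Q/Q_0>0$ at all real roots of $P$.

Choose branches of $\sqrt{Q/Q_0}$ near the roots of $P$, real at the real roots and conjugate at conjugate roots. Hermite interpolation gives a real polynomial $u$ with $u^2Q_0\equiv Q\pmod P$. Put $v_i=L_i(X)u(X)v$, where the $L_i$ belong to $Q/P$. By the proof of Lemma \ref{l1} with $m=0$,
\[
v_i^TJv_j=0\quad(i\ne j),\qquad v_i^TJv_i=c_1\cdots c_i,\qquad 1\le i,j\le n,
\]
and $c_1\cdots c_i$ has the sign $\sigma_i$. By (\ref{rec}),
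\[
Xv_i=v_{i+1}-A_i(0)v_i+c_iv_{i-1},\qquad v_0=v_{n+1}=0.
\]
Hence the matrix $G$ with the columns $v_i/|c_1\cdots c_i|^{1/2}$ has the required properties. \done

\end{document}
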